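# Learning Near-Optimal Real-Time Schedules Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedded and robotic systems often divide one resource among non-preemptable tasks with random durations, keeping each task's share near a target. Glaubius, Tidwell, Gill, and Smart showed that a near-optimal schedule can be learned from polynomially many observations. We show that this guarantee cannot be extended to running time or policy size unless standard complexity classes collapse. Approximating the optimal value in their model is PSPACE-complete, even when all numbers are written in unary. Hardness holds from a given state when every job lasts at most 32 quanta. It also holds from system initialization when every task has at most two possible durations. In either setting, a polynomial-time learner exists if and only if BPP = PSPACE, and near-optimal policies of polynomial size exist if and only if PSPACE ⊆ P/poly.

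## 1 Introduction

A robot that shares an actuator among several tasks must repeatedly decide which task to serve next. A job cannot be interrupted, and its duration is unknown until it finishes. Glaubius et al. (2010) treat this as a Markov decision process (MDP) whose cost is the distance from a target division of the resource. Although the MDP has infinitely many states, they bound its sample complexity by a polynomial in the number of tasks, the worst-case execution time, the horizon, and the inverse accuracy.

For finite MDPs, such guarantees come with polynomial running times (Kearns and Singh, 2002). There is reason to hope for the same here. Durations are independent, every task is always available, and the transition law is the same in every state. The cost is a sum of absolute values. Glaubius et al. also point out that their bound is useful only if good policies can be stored compactly, and they appeal to a finite-state approximation for this purpose.

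In this paper we show that, as the number of tasks grows, neither fast learning nor compact storage is possible under standard complexity assumptions. Our reductions use the model without modification. They make a near-optimal scheduler act as the prover in an interactive proof, with job durations supplying the verifier's coins. Consequently, any efficient way of scheduling well would solve every problem in PSPACE.

## 2 Background

### 2.1 System Model

There are $n$ tasks, indexed by $0,\dots,n-1$. Task $i$ has a rational utilization target $u_i>0$, where $\sum_i u_i=1$, and a duration distribution on $\{1,\dots,W\}$. At each decision epoch the scheduler selects a task and runs one of its jobs to completion. All job durations are independent.

### 2.2 MDP Formulation

The state $\mathbf x\in\mathbb N^n$ records the time given to each task, and $\tau=\sum_i x_i$. A job of task $i$ with duration $t$ moves the state to $\mathbf x+t\Delta_i$, where $\Delta_i$ is the $i$th unit vector. We call $u_i\tau-x_i$ the *deficit* of task $i$. Deficits sum to zero, so the cost of a state is

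$$C(\mathbf x)=\sum_i|x_i-u_i\tau|=2\sum_i(u_i\tau-x_i)^+. \tag{1}$$

Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. A policy $\pi$, possibly randomized and history dependent, has cost

$$J^\pi(\mathbf x)=\mathbf E\sum_{k\ge1}\gamma^{k-1}C(\mathbf x_k).$$

This is the negative of its value. Write $J^*=\inf_\pi J^\pi$. The policy is *$\varepsilon$-optimal at $\mathbf x$* if $J^\pi(\mathbf x)\le J^*(\mathbf x)+\varepsilon$.

The triangle inequality gives $|C(\mathbf x)-C(\mathbf x')|\le2\|\mathbf x-\mathbf x'\|_1$, as in Lemma 3 of Glaubius et al. (2010). Thus the cost moves by at most $2Wk$ in $k$ epochs. We use two consequences, which also hold for real durations in $[0,W]$.

First, there is a horizon $K_\varepsilon=O(H\log(2+WH/\varepsilon))$ such that replacing $C(\mathbf x_k)$ by $C(\mathbf x)$ for all $k>K_\varepsilon$ changes every $J^\pi(\mathbf x)$ by at most $\varepsilon/4$.

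Second, suppose each duration distribution is changed by at most $\beta$ in total variation. Coupled runs then separate by epoch $k$ with probability at most $\beta k$. The new costs $\tilde J^\pi$ therefore satisfy

$$|J^\pi(\mathbf x)-\tilde J^\pi(\mathbf x)|\le\sum_{k\ge1}\gamma^{k-1}(\beta k)(4Wk)\le8\beta WH^3. \tag{2}$$

An *instance* consists of the MDP, a start state $\mathbf x$, and an accuracy $\varepsilon$. Its *size* is $n+W+H+1/\varepsilon$ plus the length of its binary description. "Polynomial" refers to this size unless stated otherwise. We study two restricted families:

- **Short-job instances** have $W\le32$.
- **Cold-start instances** have $\mathbf x=\mathbf 0$, and each task has at most two possible durations.

### 2.3 Related Work

Glaubius et al. (2010) show that $O(nW^3H^6\varepsilon^{-2}\log(nW/\delta))$ observations suffice to obtain an $\varepsilon$-optimal policy with probability $1-\delta$. Their bound does not account for solving the estimated MDP. With unit durations and a finite undiscounted horizon, the objective is that of level scheduling, which reduces to an assignment problem (Kubiak and Sethi, 1991). We know of no published hardness result for the stochastic model.

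PSPACE-hardness is known for stochastic scheduling with alternative precedence constraints (Papadimitriou, 1985), for restless bandits (Papadimitriou and Tsitsiklis, 1999), and for multidimensional stochastic packing (Dean et al., 2005). Those reductions can use a precedence graph, state-dependent transitions, or vector-valued sizes. None of these is available here. Moseley et al. (2026) prove #P-hardness for independent jobs on parallel machines. Their result concerns exact values and numbers written in binary, whereas ours concerns approximate values, unary numbers, and a single resource.

Liberatore (2002) and Allender et al. (2002) give conditional lower bounds on policy size for general factored MDPs. The use of interactive proofs to rule out compact near-optimal policies is due to Allender et al. Kane et al. (2022) separate sample complexity from running time under linear function approximation. These works can design the dynamics to carry out a computation. Our contribution is to obtain one using only duration distributions, utilization targets, and a start state.

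We borrow two devices from deterministic scheduling. One encodes identities in the digits of job sizes (Garey and Johnson, 1979). The other makes the order of jobs irrelevant by weighting them in proportion to their durations, as in the hardness proof for weighted tardiness (Lawler, 1977).

## 3 Complexity Results

Our analysis has three parts. We first encode stochastic satisfiability in the scheduling MDP. We then derive the limits on learning and on policy size. Finally, we examine the roles of the individual parameters.

### 3.1 Hardness of Planning

A *stochastic formula* (Papadimitriou, 1985) is a CNF formula whose variables $z_1,\dots,z_\nu$ are set in order. Each variable is either *random*, and set by a fair coin, or *chosen* by a player who sees the earlier values. The *loss* of a strategy is the probability that the formula is false. We write $f$ for the number of variables plus the number of clauses.

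We use IP = PSPACE in the following form (Shamir, 1992; see Arora and Barak, 2009, Chapter 8). Every language in PSPACE has a polynomial-time predicate of the input and of a polynomially long sequence of chosen and random bits. On members of the language, some strategy always satisfies the predicate. On nonmembers, every strategy fails with probability at least $1/2$.

Appending chosen variables for the gates of the predicate turns it into a stochastic formula. We may also assume that *each literal occurs at most twice*. To arrange this, append a chosen copy of a variable for each of its occurrences, and join the variable and its copies in a cycle of implications.

The following encoding lemma is proven in the appendix.

**Lemma 1.** *Let a stochastic formula and integers $H,1/\eta\ge2$ be given. In each of the two families, one can construct an MDP with $\gamma=1-1/H$, a start state $\mathbf x$, and rationals $L$ and $\Gamma>0$ with the following properties.*

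*(a) If some strategy has loss zero, then $J^*(\mathbf x)\le L+\eta\Gamma$.*

*(b) Every policy $\pi$ induces a strategy $\sigma_\pi$ such that*

$$J^\pi(\mathbf x)\ge L+\Gamma\,(\operatorname{loss}(\sigma_\pi)-\eta).$$

*The strategy simulates $\pi$ for $O(f)$ epochs, with polynomial overhead.*

*(c) The construction takes time polynomial in $f$, $H$, and $1/\eta$. The numbers $W$, $1/\Gamma$, $\tau(\mathbf x)$, and the denominators of all targets and probabilities are bounded by a polynomial in $f$, $H$, $1/\eta$, and $\gamma^{-f}$. In the cold-start family, $n=O(f)$ and $\eta\Gamma\ge1$.*

Unless stated otherwise, we apply the lemma with $H=f$, so that $\gamma^{-f}\le4$, and with $\varepsilon=1/\lceil1/(\eta\Gamma)\rceil$. The instance then has size polynomial in $f$ and $1/\eta$. If some strategy has loss zero, parts (a) and (b) give

$$\pi\text{ is }\varepsilon\text{-optimal at }\mathbf x\quad\Longrightarrow\quad\operatorname{loss}(\sigma_\pi)\le3\eta. \tag{3}$$

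**Theorem 1.** *The optimal cost $J^*(\mathbf x)$ can be computed to within $\varepsilon$ in polynomial space. This problem is PSPACE-hard on short-job instances, and on cold-start instances with $\varepsilon=1$. Hardness persists when all numbers are written in unary.*

*Proof.* Truncate at $K_\varepsilon$ and evaluate the Bellman recursion depth first, in exact arithmetic. The depth and the lengths of all numbers are polynomial. This gives the cost to within $\varepsilon/4$, together with the actions of an $\varepsilon/2$-optimal policy.

For hardness, apply Lemma 1 with $\eta=1/20$ to the formula for a PSPACE-complete language. Members give $J^*(\mathbf x)\le L+\Gamma/20$, and nonmembers give $J^*(\mathbf x)\ge L+9\Gamma/20$. An estimate with error at most $\varepsilon\le\Gamma/20$ distinguishes the two cases. □

### 3.2 Learning and Policy Size

A *circuit policy* uses a Boolean circuit to map histories to actions up to a fixed epoch, and runs task 0 thereafter. Any policy that can be evaluated in polynomial time yields a circuit policy of polynomial size by truncation at $K_\varepsilon$, at an additional cost of at most $\varepsilon/2$.

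A *learner* receives $n,W,\mathbf u,\gamma,\mathbf x,\varepsilon$ and may sample the duration of any task. With probability at least $2/3$, it must output a circuit policy that is $\varepsilon$-optimal at $\mathbf x$. We require near-optimality at only one state, while Glaubius et al. obtain it at all states.

Below we simulate rational probabilities with fair coins and ignore the resulting exponentially small error.

**Theorem 2.** *A polynomial-time learner exists if and only if* BPP = PSPACE. *The same equivalence holds for either restricted family.*

*Proof.* Given a learner, run it on the instance from Theorem 1, generating the samples that it requests. Then estimate the loss of the induced strategy by simulation. On a member of the language, the loss is at most $3/20$ with probability at least $2/3$, by Equation 3. On a nonmember, it is always at least $1/2$. Repetition gives a BPP algorithm.

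Conversely, suppose BPP = PSPACE. With probability $9/10$, polynomially many samples estimate every distribution to within $\varepsilon/(32WH^3)$ in total variation. By Equation 2, an $\varepsilon/2$-optimal policy for the estimated model is then $\varepsilon$-optimal for the true model. Its actions are computable in polynomial space, and hence in randomized polynomial time. Amplify this algorithm until a single random seed is correct on all histories of length at most $K_\varepsilon$ with probability $9/10$. Draw a seed and output the resulting circuit. □

One might instead spend unlimited time offline and deploy a small controller. The next result limits this approach as well.

**Theorem 3.** *All instances have $\varepsilon$-optimal circuit policies of polynomial size if and only if* PSPACE ⊆ P/poly. *The same equivalence holds for either restricted family.*

*Proof.* If PSPACE ⊆ P/poly, the policy computed in Theorem 1 has polynomial-size circuits.

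For the converse, we use the random self-reduction of Beaver and Feigenbaum (1990) and Lipton (1991). Fix a language in PSPACE and an input length $r$. Let $\mathbb F$ be the smallest field of characteristic two with at least $r+2$ elements. Let $\psi:\mathbb F^r\to\mathbb F$ be the multilinear extension of the language's indicator function. It is computable in polynomial space.

Consider the game in which $y\in\mathbb F^r$ is drawn at random, the player announces $v\in\mathbb F$, and the interactive proof of $\psi(y)=v$ follows. Its formula has a strategy of loss zero. A strategy that announces a wrong value with probability $p$ has loss at least $p/2$.

Take $\eta=1/(20(r+1))$. By Equation 3, a small $\varepsilon$-optimal policy gives a small randomized circuit that computes $\psi$ at a uniform point with error at most $0.3/(r+1)$. To compute $\psi(y)$ for an arbitrary $y$, draw $y'$ uniformly and evaluate the circuit at $y+ty'$ for $r+1$ distinct nonzero values of $t$. Each point is uniform, so all answers are correct with probability at least $0.7$. The restriction of $\psi$ to this line has degree at most $r$, so interpolation recovers $\psi(y)$. Taking majorities and fixing the random bits gives a polynomial-size circuit for the language. □

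### 3.3 Dependence on the Parameters

The truncated problem can be solved by tabulating at most $(WK_\varepsilon+1)^n$ states per epoch. Finite-state approximation therefore takes polynomial time for any fixed number of tasks. Its exponent is nearly optimal.

We use the Exponential Time Hypothesis in the form that 3-SAT on $c$ clauses cannot be decided in time $2^{o(c)}$ (Impagliazzo et al., 2001).

**Corollary 1.** *Under the Exponential Time Hypothesis, no algorithm approximates $J^*(\mathbf 0)$ to within 1 on cold-start instances in time $2^{o(n)}\operatorname{poly}(\mathrm{size})$.*

*Proof.* Regard a 3-CNF formula with $c$ clauses as a stochastic formula whose variables are all chosen. After limiting occurrences, $f=O(c)$. Lemma 1 gives $n=O(c)$, and the estimate decides satisfiability as in Theorem 1. □

The experiments of Glaubius et al. use two tasks with $W\le32$ and $\gamma=0.95$. With many tasks, solving the problem to high precision is hard at these same values.

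**Corollary 2.** *For $W\le32$ and $\gamma=0.95$, approximating $J^*(\mathbf x)$ is PSPACE-complete when the input, including $\varepsilon$, is measured by its binary length.*

*Proof.* Apply Lemma 1 with $H=1/\eta=20$. For membership, $K_\varepsilon$ is polynomial in the binary length of the input. □

## 4 Conclusions

We have shown that the polynomial sample bound for utilization-target scheduling has no counterpart for running time unless BPP = PSPACE, and none for policy size unless PSPACE ⊆ P/poly. The difficulty remains when the duration distributions are known exactly, so better exploration cannot remove it.

Our bounds concern additive error, as the original PAC bound does. They do not rule out approximation to within a constant factor. They also do not address learners that are judged only by their total number of mistakes along one infinite trajectory. We leave open whether hardness holds with constant $W$ and start state $\mathbf 0$ simultaneously, and how far the constant 32 can be reduced.

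## Appendix: Proof of Lemma 1

Both constructions use three kinds of tasks. The *lead*, task 0, has been over-served at the state where the encoding begins. The $N$ *items* encode the formula, and each is worth running at most once. The *hinges* have deficits that become positive at prescribed times, so together they contribute a convex function of time to the cost. Each completed item lowers the slope of the total cost. Successive epochs are therefore governed by successive pieces of this convex function.

Let $\theta$ be the time elapsed since the encoding began. For a large integer $T$, we will define numbers $y_i$, $i\ne0$, that approximate $T$ times the deficits. Put $y_0=-\sum_{i\ne0}y_i$ and $G=\sum_i y_i^+$. By Equation 1,

$$\Big|\tfrac T2C-G\Big|\le2\sum_{i\ne0}|T(u_i\tau-x_i)-y_i|. \tag{4}$$

Let $\mu_i$ be the mean duration of item $i$, and let $t_i$ be the duration of its first job in the run. Let $X_k$ be the sum of $t_i-\mu_i$ over the items run by epoch $k$. Whether item $i$ has been started by epoch $k$ is independent of $t_i$, so $\mathbf EX_k=0$. We will choose constants $\alpha$ and $\ell_k$ and study the *excess* $R_k$, which satisfies

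$$R_k=G_k-\alpha X_k-\ell_k,\qquad \mathbf EG_k=\ell_k+\mathbf ER_k. \tag{5}$$

Other notation is local to each construction.

### A.1 Short-Job Instances

With only 32 durations available, items cannot be identified by their lengths. We identify them by the higher moments of their distributions, and we carry one bit of information in the parity of $\theta$.

**Labels.** Choose four nonzero integer-valued functions $\chi_1,\dots,\chi_4$ on $\{-3,\dots,3\}$ that are orthogonal to each other and to $1,\xi,\xi^2$. A *label* is a pair of integers $(p,q)$ with $|p|,|q|\le3f$. Its *noise* $\xi$ has distribution

$$\mathbf P(\xi)=\frac17+\frac1Z\sum_{j=1}^4\psi_j\frac{\chi_j(\xi)}{\|\chi_j\|_2^2},\qquad(\psi_1,\dots,\psi_4)=(p,p^2,q,q^2).$$

Here $Z=O(f^2)$ is an integer large enough to make all probabilities nonnegative. For every label,

$$\mathbf E\xi=0,\qquad\mathbf E\xi^2=4,\qquad\mathbf E[Z\chi_j(\xi)]=\psi_j.$$

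Hence any integer affine function of $p,p^2,q,q^2$ equals $\mathbf Eg(\xi)$ for an integer-valued function $g$ that does not depend on the label.

**Stages.** There are $m\le3f$ stages. Each variable, in order, has one setting stage followed by two reading stages. Each clause then has one stage. For $h\in\{0,1\}$, define the *test* of a stage as follows, with clauses numbered from 1.

| Stage | Test |
|---|---|
| Setting $z_v$ | $(p+v)^2$ |
| Reading $z_v$ | $(p-2v-h)^2$ |
| Clause $c$ | $(q-c)^2$ |

Let $g_{r,h}$ be a function whose mean is the test of stage $r$, extended by $g_{r,h}(\pm4)=0$.

**Items.** Fix $K\ge2m$, to be chosen below. A *token* is an item with a label and duration $25+2\xi+s$, where the *shift* $s\in\{-1,0,1\}$ is independent of $\xi$. Token durations lie in $[18,32]$. The items are the following.

- For each $v$ and $b\in\{0,1\}$, there are two *literal tokens* with $p=2v+b$ and $s=0$. They represent the literal that is false when $z_v=b$. Each occurrence of that literal receives its own token, with $q$ equal to its clause number. Spare tokens have $q=0$.
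- Each variable $z_v$ has *setters*, which are tokens labeled $(-v,0)$. A chosen variable has three, with shifts $-1$, $0$, and $1$. A random variable has two, with shifts uniform on $\{0,1\}$ and on $\{-1,0\}$.
- There are $5K$ *correctors* of each deterministic duration $3,5,\dots,15$. Thus $N\ge35K$.

**Penalties.** Stage $r$ occupies epochs $2r-1$ and $2r$. Define integer intervals

$$I_{2r-1}=34(r-1)+[18,33],\qquad I_{2r}=34r+[0,1]\qquad(1\le r\le m),$$

and $I_k=34m+9(k-2m)+[0,1]$ for $2m<k\le K$. These intervals are disjoint and increasing. With $\kappa=1+2\max|g_{r,h}|$, define a penalty on $I_{2r-1}$ by

$$\phi_{2r-1}\big(34(r-1)+25+\delta\big)=\kappa\big(\delta(\delta-1)-16\big)+g_{r,\,\delta\bmod2}(\lfloor\delta/2\rfloor),\qquad-7\le\delta\le8.$$

On every other $I_k$, let $\phi_k=0$.

**Lemma 2.** *Each $\phi_k$ is convex. A token started at $\theta=34(r-1)+b$, with $b\in\{0,1\}$, finishes in $I_{2r-1}$. Condition on its shift and put $h=b+s$. Its mean penalty equals the test of stage $r$ if $h\in\{0,1\}$, and is at least 1 otherwise.*

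*Proof.* The second differences of $\phi_{2r-1}$ are at least $2\kappa-4\max|g_{r,h}|>0$. The token finishes with $\delta=2\xi+h\in[-7,8]$, and $\mathbf E[\delta(\delta-1)]-16=h(h-1)$. If $h\in\{0,1\}$, this vanishes and the remaining term is $\mathbf Eg_{r,h}(\xi)$. Otherwise $h(h-1)=2$, and the mean is at least $2\kappa-\max|g_{r,h}|\ge1$. □

**The MDP.** Let $B=\max_k\max|\phi_k|$, $w=2(K+1)B+2$, and $\alpha=Nw$. Define $\Phi$ on the nonnegative integers by $\Phi(0)=0$ and

$$\Phi(\theta+1)-\Phi(\theta)=\begin{cases}kw+\phi_k(\theta+1)-\phi_k(\theta)&\text{if }\theta,\theta+1\in I_k,\\(j+\frac12)w&\text{otherwise,}\end{cases}$$

where $j$ counts the intervals contained in $[0,\theta]$. Since $w/2>2B$, these increments are positive, nondecreasing, and eventually constant. Thus $\Phi(\theta)=\sum_c\lambda_c(\theta-c)^+$ for finitely many positive integers $\lambda_c$. For each $k\le K$, there is also a constant $\beta_k$ such that

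$$\Phi(\theta)-kw\theta-\beta_k\ \begin{cases}=\phi_k(\theta)&\text{if }\theta\in I_k,\\ \ge w/2-B=KB+1&\text{if }\theta\notin I_k.\end{cases} \tag{6}$$

The second case holds because each step away from $I_k$ increases the left side by at least $w/2$.

Create one hinge for each $c$. The hinges and the lead have duration 1. Assign coefficients

$$(w_i,a_i)=(w,\ T+\alpha\mu_i)\ \text{ to item }i,\qquad(w_i,a_i)=(\lambda_c,\ -\lambda_cc)\ \text{ to hinge }c.$$

For an integer $S\ge1$, give each of these tasks the target $u_i=w_i/T+a_i/(ST^2)$ and the starting coordinate $Sw_i$. Give the lead the remaining utilization, and choose its starting coordinate so that $\tau(\mathbf x)=ST$. If task $i\ne0$ has since run for time $e_i$, then

$$T(u_i\tau-x_i)=y_i+\frac{a_i\theta}{ST},\qquad\text{where }y_i=a_i+w_i\theta-Te_i. \tag{7}$$

Put $\ell_k=T(N-k)+\alpha\sum_{\text{items}}\mu_i+\beta_k$. Call epoch $k\le K$ *legal* if the first $k$ epochs ran $k$ distinct items and $\theta_k\in I_k$.

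**Lemma 3.** *For a suitable $T$, polynomial in $f$ and $K$, all targets and starting coordinates are positive. Moreover, $R_k=\phi_k(\theta_k)$ at legal epochs, and $R_k\ge KB+1$ at all other epochs $k\le K$.*

*Proof.* During these epochs $\theta\le32K$. Every term of $y_i$, $\alpha X_k$, and $\ell_k$ that does not contain $T$ is therefore bounded by a polynomial in $f$ and $K$, as is $\sum_iw_i$. Choose $T$ to dominate their sum. Then the targets and coordinates are positive, an item has $y_i>0$ exactly when it has not run, and $y_0<0$ because $N>32K$.

If fewer than $k$ distinct items have run, the remaining items contribute at least $T(N-k+1)$ to $G_k$. This gives $R_k\ge KB+1$ for large $T$.

Otherwise no hinge has run, and the means of the items already run sum to $\theta_k-X_k$. Thus

$$G_k=T(N-k)+\alpha\Big(\sum_{\text{items}}\mu_i-\theta_k+X_k\Big)+(N-k)w\theta_k+\Phi(\theta_k).$$

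Since $\alpha=Nw$, we obtain $R_k=\Phi(\theta_k)-kw\theta_k-\beta_k$. Equation 6 completes the proof. □

*Proof of Lemma 1 for short-job instances.* We have $C(\mathbf x_k)\le4N+64k$. Epochs after $K$ therefore contribute at most $\gamma^K\operatorname{poly}(f,K,H)$ to $\frac T2J^\pi$. Choose $K=2m+O(H\log(fH/\eta))$ to make this at most $\eta\gamma^{2m}/2$. Then choose $S$ so that the errors from Equations 4 and 7, summed over $k\le K$, obey the same bound. Set

$$L=\frac2T\sum_{k\le K}\gamma^{k-1}\ell_k,\qquad\Gamma=\frac2T\gamma^{2m}.$$

These choices satisfy part (c). By Equation 5, every policy satisfies

$$\Big|J^\pi(\mathbf x)-L-\frac2T\,\mathbf E\sum_{k\le K}\gamma^{k-1}R_k\Big|\le\eta\Gamma. \tag{8}$$

While all epochs are legal, stage $r$ begins at $\theta=34(r-1)+b$ for a bit $b$, which we call the *register*. The first epoch of the stage is legal exactly when a fresh token is selected, because correctors are too short. The second requires a corrector, because tokens are too long. Correctors have odd durations, so the next register is $(b+s)\bmod2$.

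For part (a), follow a strategy of loss zero. At a chosen variable, select the setter for which $b+s$ is the desired value. At a random variable, select the setter for which $b+s$ is uniform on $\{0,1\}$, and treat the outcome as its value. Spend the two tokens of the false literal at the reading stages. At each clause, spend that clause's token for a true literal. Follow each token with a fresh corrector of duration $9-2\xi$, and use fresh correctors of duration 9 after epoch $2m$. All epochs are legal and all tests are zero. Hence $\mathbf ER_k=0$ for all $k\le K$, and Equation 8 gives (a).

For part (b), let $\omega$ be the first illegal epoch, if there is one. Every excess is at least $-B$, so Lemma 3 gives

$$\sum_{k=\omega}^K\gamma^{k-1}R_k\ge\gamma^{\omega-1}(KB+1-KB)=\gamma^{\omega-1}.$$

Whether epochs $1,\dots,2r-1$ are all legal is determined before the noise at epoch $2r-1$ is drawn. In expectation, we may therefore replace each penalty before $\omega$ by its conditional mean from Lemma 2. Each such mean is zero or at least 1. Call a run *clean* if its first $2m$ epochs are legal and all these means are zero. Then

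$$\mathbf E\sum_{k\le K}\gamma^{k-1}R_k\ge\gamma^{2m}\,\mathbf P(\text{not clean}). \tag{9}$$

The strategy $\sigma_\pi$ simulates $\pi$ and draws the noises itself. Suppose $\pi$ selects a setter of $z_v$ at that variable's setting stage. If $z_v$ is chosen, the strategy plays $z_v=(b+s)\bmod2$. If $z_v$ is random, the strategy observes it and supplies the shift with $b+s\equiv z_v\pmod2$. This shift has the correct distribution. Once the run ceases to be clean, the strategy plays arbitrarily.

In a clean run, each setting stage uses a setter of its variable and leaves $z_v$ in the register. The reading stages then consume both tokens of the false literal. Each clause stage uses a remaining token belonging to that clause, which must represent a true literal. Thus $\operatorname{loss}(\sigma_\pi)\le\mathbf P(\text{not clean})$. Equations 8 and 9 give (b). □

### A.2 Cold-Start Instances

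Here the lead is usually very short but occasionally overruns. The overrun creates the deficits needed for the encoding. We first analyze an idealized system just after an overrun.

**Items.** Number the literals $1,\dots,2\nu$, reserve 0 for padding, and let $s(\lambda)=\lambda+5\nu\lambda^2$. The sum $s(\lambda)+s(\lambda')$ determines both $\lambda+\lambda'$ and $\lambda^2+\lambda'^2$, and hence the unordered pair. Put

$$Q=7s(2\nu),\qquad\Lambda=4f^2Q,\qquad B_b=(2f+b)Q\quad(1\le b\le f).$$

The index $b$ ranges over *blocks*: one for each variable in order, followed by one for each clause. Every item has duration $\Lambda$ plus a *weight* in $[0,\Lambda]$.

- Each literal $\lambda$ has two *resources* of weight $s(\lambda)$. Each clause supplies a padding resource of weight $s(0)=0$.
- A *selector* for block $b$ requests a pair $\lambda,\lambda'$ and has weight $B_b-s(\lambda)-s(\lambda')$.
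- A chosen variable has two selectors. One requests both copies of $z_v$, and the other requests both copies of $\neg z_v$. A random variable has one selector whose weight is uniform on these two possibilities.
- A clause has one selector for each of its literals, requesting that literal and padding.

Thus $N\le10f$, and all mean durations are integers.

**Lemma 4.** *Three item weights sum to $B_b$ exactly when they belong to a selector for block $b$ and the two resources it requests.*

*Proof.* Assign nominal weight 0 to resources and $B_{b'}$ to selectors of block $b'$. The actual and nominal sums differ by at most $6s(2\nu)<Q$. If the actual sum is $B_b$, the nominal sum must therefore be $B_b$ too. Two selectors have nominal sum greater than $4fQ>B_b$, so there is exactly one, and it belongs to block $b$. The sum of the two remaining weights identifies them as its requested pair. The converse is immediate. □

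**The idealized MDP.** Let $r=3f$, $d_0=r$, $d_b=d_{b-1}+3\Lambda+B_b$, and $D=d_f$. Our choice of $\Lambda$ ensures that

$$D\le(r+1)\Lambda-2. \tag{10}$$

Define nondecreasing checkpoints $c_1,\dots,c_r$ by

$$c_{3b-2}=d_{b-1},\qquad c_{3b-1}=d_{b-1}+2\Lambda,\qquad c_{3b}=d_b,$$

and set $c_0=0$ and $c_{r+1}=D$. Put $\alpha=D-r$ and $A=7rD$. We add $r$ hinges and one *ballast* task, which has a large deficit but is too long to be worth running.

| Task | Duration | $w_i$ | $a_i$ |
|---|---|---|---|
| Item $i$ | As above | $1$ | $\alpha\mu_i-A$ |
| Hinge $j$ | $1$ | $1$ | $-c_j$ |
| Ballast | $2D+1$ | $D-N-r$ | Chosen so that $\sum_{i\ne0}a_i=0$ |

Set $u_i=w_i/T+a_i/T^2$ for $i\ne0$, so that $u_0=1-D/T$. In the idealized system, the lead has duration zero and the start state is $\mathbf z=T\Delta_0$. For $i\ne0$,

$$T(u_i\tau-x_i)=y_i+\frac{a_i\theta}T,\qquad\text{where }y_i=T(w_i-x_i)+w_i\theta+a_i. \tag{11}$$

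Summing gives $y_0=(T-D)(\theta-D)-D^2$.

Call a run *exact* if it begins with all $r$ hinges, followed by $r$ distinct items whose consecutive triples have weights $B_1,\dots,B_f$.

**Lemma 5.** *For every $T$ above a polynomial in $f$, there are explicit constants $\ell_k$, constant for $k\ge2r$, such that every $R_k$ is a nonnegative integer. If $R_k=0$ for all $k\le2r$, the run is exact. An exact run that takes the hinges in order, and runs only the lead after epoch $2r$, has $R_k=0$ for all $k$.*

*Proof.* Suppose $e$ distinct hinges and $q$ distinct items have run by epoch $k$, and let $k'=\min(k,2r)$. Then $e+q\le k'+(q-r)^+$. In this proof, *small* means bounded by a polynomial in $f$, independently of $T$ and $k$. The term $\alpha X_k$ is small, and we will define $\ell_k$ to be $T(D-k')$ plus a small term.

In each of the following cases, $G_k$ is at least $T(D-k'+1)$ minus a small term, so $R_k\ge1$ for large $T$.

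1. The ballast has run. Then $\theta-D\ge D+1$, and $y_0$ alone suffices.
2. The ballast has not run and $\theta>D$. The tasks other than the lead that have not run contribute at least $T(D-e-q)$ minus a small term. Equation 10 gives $\theta-D\ge1+(q-r)^+$, so adding $y_0$ suffices.
3. We have $\theta\le D$ and $e+q<k'$. The tasks that have not run suffice.

In the remaining case $\theta\le D$. Equation 10 gives $q\le r$, and so $e+q=k'$. The lead, the items already run, and the hinges run more than once all have $y_i\le0$. Let $v$ be the time spent on repeated jobs. The first jobs of the items have total duration $\theta-e-v$. Summing the positive terms in Equation 11 gives

$$G_k-\alpha X_k=T(D-k')+Aq+\alpha(e+v)+(r-k')\theta+\sum_{j\text{ run}}c_j+\sum_{j\text{ run once}}(\theta-c_j)^+,$$

where $j$ ranges over hinges. A hinge run more than once contributes at least 1 to $v$, and $(\theta-c_j)^+\le\alpha$. Therefore

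$$G_k-\alpha X_k\ge T(D-k')+Aq+\Big[\alpha e+(r-k')\theta+\sum_{j\text{ run}}\max(\theta,c_j)\Big], \tag{12}$$

with equality when $v=0$. The bracket has absolute value at most $3rD$. Since $A=7rD$, the right side can be minimized only when $q$ takes its least possible value, $(k'-r)^+$.

For $k\le r$, this forces $e=\theta=k$. The right side is then minimized by taking the first $k$ hinges, and we let $\ell_k$ be that minimum.

For $k>r$, it forces $e=r$ and $q=k'-r$. The right side of Equation 12 then equals

$$\underbrace{T(D-k')+Aq+\alpha r+\sum_{j>q}c_j}_{\ell_k}+\sum_{j\le q}(c_j-\theta)^++\sum_{j>q}(\theta-c_j)^+.$$

The last two sums vanish exactly when $c_q\le\theta\le c_{q+1}$. For $q=3b$, this means $\theta=d_b$. Zero excess through epoch $2r$ therefore implies exactness.

Conversely, item durations lie in $[\Lambda,2\Lambda]$, so an exact run also meets the checkpoint inequalities within each triple. This proves the final claim. Integrality follows because all quantities in Equation 5 are integers. □

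**Lemma 6.** *For any $\eta'\in(0,1)$, the idealized system satisfies parts (a) and (b) of Lemma 1 with error parameter $\eta'$ and*

$$L_0=\frac2T\sum_{k\ge1}\gamma^{k-1}\ell_k,\qquad\Gamma_0=\frac2T\gamma^{2r},$$

*for a suitable $T$ that is polynomial in $f$, $H$, $1/\eta'$, and $\gamma^{-f}$.*

*Proof.* Since $\theta_k\le(2D+1)k$, the discounted sum of the errors in Equation 4 is at most $2(2D+1)H^2\sum_i|a_i|/T$. Choose $T$ to make this at most $\eta'\gamma^{2r}$. Also take $T$ large enough for Lemma 5, for positivity of the targets, and for $T\ge2D+1$.

Given a strategy of loss zero, run the hinges in order and begin each block with a selector. Variable blocks consume both resources of the false literal. For a random variable, the selector's outcome determines which literal this is. Each clause block consumes a resource of a true literal, which is available because literals occur at most twice. Afterward run only the lead. Lemma 5 and Equation 5 give (a).

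Given a policy, simulate it block by block. At a random variable's block, set its selector's weight to request the literal falsified by the coin. At a chosen variable's block, simulate the three epochs and falsify the requested literal. Abandon the simulation as soon as exactness becomes impossible. By Lemma 4, this includes any attempt to start a selector before its block, so no future coin is needed.

In an exact run, the variable blocks exhaust the resources of all false literals. Every clause block must then use a true literal. Hence the loss is at most $\mathbf P(\text{not exact})$. By Lemma 5, an inexact run has discounted excess at least $\gamma^{2r}$. This gives (b). □

*Proof of Lemma 1 for cold-start instances.* Apply Lemma 6 with $\eta'=\eta/(4H)$. Let $\rho$ be the largest reciprocal of an integer for which $8\rho TH^3\le\eta'\Gamma_0$.

First let the lead have duration $T$ with probability $\rho$, and duration zero otherwise. Denote costs in this system by $J_1$. By Equation 2, the conclusions of Lemma 6 hold at $\mathbf z$ with additive error $\zeta=2\eta'\Gamma_0$.

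From $\mathbf 0$, running the lead forever costs at most $8\rho TH^3\le1/2$, again by Equation 2. Any other first action $i$ immediately costs at least $2(1-u_i)\ge1$. The lead is therefore optimal at $\mathbf 0$, and the Bellman equation gives

$$J_1^*(\mathbf 0)=\omega\big[C(\mathbf z)+\gamma J_1^*(\mathbf z)\big],\qquad\omega=\frac{\rho}{1-\gamma(1-\rho)}\le\rho H.$$

Put $L_1=\omega[C(\mathbf z)+\gamma L_0]$ and $L_1^-=L_1-\omega\gamma\zeta$. Then $J_1^*(\mathbf 0)\ge L_1^-$. If some strategy has loss zero, we also have $J_1^*(\mathbf 0)\le L_1+\omega\gamma\zeta$.

Suppose $\pi$ begins with the lead. Let $\sigma_\pi$ be the strategy induced by its continuation after an immediate overrun. Conditioning on the first duration gives

$$\begin{aligned}J_1^\pi(\mathbf 0)&\ge\rho\big[C(\mathbf z)+\gamma\big(L_0-\zeta+\Gamma_0\operatorname{loss}(\sigma_\pi)\big)\big]+(1-\rho)\gamma L_1^-\\&=L_1^-+\rho\gamma\Gamma_0\operatorname{loss}(\sigma_\pi).\end{aligned}$$

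If $\pi$ begins with another task, then $J_1^\pi(\mathbf 0)\ge L_1^-+1/2$, and the same bound holds for any strategy. Randomized first actions are handled by averaging. Note that $\omega\gamma\zeta\le\eta\rho\gamma\Gamma_0/2$.

It remains to make all durations positive integers. Replace the lead's zero duration by $1/U$, where

$$U=\left\lceil\frac{4H^2}{\eta\rho\gamma\Gamma_0}\right\rceil.$$

Regard a policy as a function of past actions and outcomes, so that it applies to both systems. Coupled states differ by at most $k/U$ at epoch $k$. Every policy's cost therefore changes by at most $2H^2/U\le\eta\rho\gamma\Gamma_0/2$.

Finally, multiply all durations by $U$, which multiplies all costs by $U$. The result is a cold-start instance satisfying (a) and (b) with $L=UL_1$ and $\Gamma=U\rho\gamma\Gamma_0$. It has $n=N+r+2=O(f)$ tasks, $W=UT$, and $\eta\Gamma\ge4H^2\ge1$. The choices of $T$, $\rho$, and $U$ give the remaining bounds in (c). □

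## References

Allender, E., Arora, S., Kearns, M., Moore, C., and Russell, A. (2002). A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*.

Arora, S. and Barak, B. (2009). *Computational Complexity: A Modern Approach*. Cambridge University Press.

Beaver, D. and Feigenbaum, J. (1990). Hiding instances in multioracle queries. *STACS*.

Dean, B. C., Goemans, M. X., and Vondrák, J. (2005). Adaptivity and approximation for stochastic packing problems. *SODA*.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Glaubius, R., Tidwell, T., Gill, C., and Smart, W. D. (2010). Real-time scheduling via reinforcement learning. *UAI*. Posted on arXiv in 2012.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. *COLT*.

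Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

Kubiak, W. and Sethi, S. (1991). A note on "Level schedules for mixed-model assembly lines in just-in-time production systems." *Management Science*, 37.

Lawler, E. L. (1977). A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness. *Annals of Discrete Mathematics*, 1.

Liberatore, P. (2002). The size of MDP factored policies. *AAAI*.

Lipton, R. J. (1991). New directions in testing. In *Distributed Computing and Cryptography*. American Mathematical Society.

Moseley, B., Pruhs, K., Uetz, M., and Zhou, R. (2026). Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.

Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences*, 31.

Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24.

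Shamir, A. (1992). IP = PSPACE. *Journal of the ACM*, 39.
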